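# A 0.552 Prophet Upper Bound for IID 2-Bounded Auctions, Nearly Tight on Diffuse Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online 2-bounded auction, agents arrive one at a time with random weights on the edges of a graph. Each agent may receive one edge on arrival, and the assigned edges must form a matching. Soto and Verdugo showed that no algorithm guarantees more than about $0.5968$ of the expected offline optimum when the agents arrive in random order, or more than about $0.6866$ when they are IID.

We lower both bounds to $\gamma\approx 0.5518$, using IID agents on a bipartite graph. Our instances are *diffuse*: there are many agents, and for any two items the expected number of agents interested in both is small. We also prove that every sufficiently diffuse IID instance, on any graph and with any weights, admits a $0.55$-competitive algorithm. This determines the optimal competitiveness on diffuse IID instances to within $0.002$. The guarantee rests on a new bound on the offline optimum, since the usual fluid relaxation cannot certify more than $1/2$.

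## 1 Introduction

Many online markets sell goods that are useful only in pairs, such as the two legs of an itinerary. A customer is often willing to take any of several pairs, and the seller must answer before meeting later customers. The *2-bounded auction problem* is the basic model of this situation. Items are the nodes of a graph and bundles are its edges. Each agent draws a weight function on the edges from a known distribution. An algorithm is $c$-competitive if its expected weight is at least $c$ times that of a *prophet*, who sees all the agents before allocating.

When agents want single items, the IID model is now well understood. For many agents, Feldman and Molina [8] place the optimal competitiveness between $0.7004$ and $0.7014$. Much less is known for pairs. A guarantee of $1/3$ holds in every arrival order [2]. It improves to about $0.397$ in random order, called the prophet-secretary model [12], and to $(1-e^{-2})/2\approx0.432$ for IID agents [14]. On the negative side, Soto and Verdugo [16] introduced a continuous-time *rolling particle* analysis and applied it to instances with four items.

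In this work we ask how far their upper bounds can be lowered. We obtain a much smaller bound from a market with many items, and we show that no diffuse IID market can improve on it by more than $0.002$.

### 1.1 Our Results

The upper bounds of [16] are $0.596774$ in the prophet-secretary model and $0.686641$ in the IID model. To our knowledge, they are the best known against the prophet. Smaller bounds are known for contention resolution [12, 13], but these compare with a fluid relaxation, whose value can be much larger than the prophet's.

Let $\zeta\in(0,1)$ be the unique solution of

$$\int_\zeta^1\frac{1-z^2}{z^2(1-\ln z)}\,dz=\zeta,\qquad\text{and set }\gamma=1-\zeta\approx0.5518. \tag{1}$$

An agent is *interested* in an item if she gives positive weight to some edge containing it. An IID instance is *$\varepsilon$-diffuse* if it has at least $1/\varepsilon$ agents and, for any two distinct items, the expected number of agents interested in both is at most $\varepsilon$.

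**Theorem 1.** *No algorithm for the 2-bounded auction problem is $c$-competitive with $c>\gamma$, in either the prophet IID model or the prophet-secretary model. For every $\varepsilon>0$, this holds even on $\varepsilon$-diffuse IID instances with a bipartite graph.*

Unit-demand and XOS agents admit a competitiveness of $1-1/e\approx0.632$ [7]. Theorem 1 therefore shows that pairs are strictly harder even for IID agents, which the previous IID bound did not imply.

We prove the theorem in Section 4, after analyzing the underlying particle in Section 3. The instance is a ladder of levels. Each agent needs one item from her own level, where competition is tight, and one from the much larger level below. The second item costs the prophet almost nothing. An online algorithm, however, has often sold it already.

Within a level we use Luby's soliton distribution [10], which Chierichetti et al. [1] used for unweighted online matching. We also use rare agents of large weight, as in [3, 9, 16]. Layered hard instances appear in other prophet problems as well, for example in [15].

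Diffuse instances are the multi-minded analogue of the vanishing-probability regime, where Ma, MacRury and Nuti [11] gave a $1/2$-selectable random-order contention resolution scheme. The constant $1/2$ is optimal against the fluid relaxation in that regime [13]. Against the prophet we can do better.

**Theorem 2.** *There is an $\varepsilon>0$ such that every $\varepsilon$-diffuse instance of the 2-bounded auction problem in the prophet IID model admits a $0.55$-competitive online algorithm.*

We prove Theorem 2 in Section 5. The main step bounds the prophet by cutting agents and items into unit pieces. This extends to bundles a consequence of the Poisson–exponential identity of Dütting, Feldman and Molina [5] for unit-demand agents. Our schedule follows the idea in [8] of using one availability curve for all items and serving demand late.

| Arrival model | Lower bound | Upper bound in [16] | New upper bound |
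|---|---|---|---|
| Prophet-secretary | $0.397$ [12] | $0.5968$ | $0.5518$ |
| IID | $0.432$ [14] | $0.6866$ | $0.5518$ |
| IID, diffuse | $0.55$ (this work) | – | $0.5518$ |

*Table 1: Approximate bounds for 2-bounded auctions. The first two rows allow any number of agents.*

Theorem 2 makes no claim about running time. We do not know whether it extends to instances that are not diffuse or to non-identical agents.

## 2 Preliminaries

An instance consists of a finite graph $G=(V,E)$ and $m$ agents. Each agent independently draws a weight function $w\colon E\to\mathbb R_+$ from a known distribution with finite mean. We may take $G$ to be simple, since among parallel edges an agent only needs her best one.

A *feasible allocation* gives each agent at most one edge, so that the assigned edges are pairwise disjoint. We write $\mathrm{OPT}$ for the largest total weight of a feasible allocation, and $\mathrm{ALG}$ for the weight obtained by an online algorithm. We may assume that neither assigns an edge of weight zero. An item is *free* if it has not been assigned yet.

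In the **prophet-secretary model** the agents arrive in uniformly random order. The **prophet IID model** is the special case in which all the distributions are equal.

Throughout, $h(z)=z(1-\ln z)$ for $z\in(0,1]$, and $h(0)=0$. The function $h$ increases from $0$ to $1$, and

$$\sum_{d\ge2}\frac{1-(1-z)^d}{d(d-1)}=h(z),\qquad \max_{s\ge0}\big(1-e^{-s}-zs\big)=1-h(z)\quad(z>0). \tag{2}$$

After the substitution $y=-\ln z$, all our numerical values are expressed through

$$I_\pm(y)=\int_0^y\frac{e^{\pm s}}{1+s}\,ds=e^{\mp1}\Big(\ln(1+y)+\sum_{k\ge1}(\pm1)^k\,\frac{(1+y)^k-1}{k\cdot k!}\Big).$$

For example, (1) becomes $I_+(y)-I_-(y)=e^{-y}$. The left side increases from zero and the right side decreases to zero, so there is exactly one root. At $y=0.8025$ the two sides are approximately $0.44830$ and $0.44821$. Hence $\gamma<1-e^{-0.8025}<0.5518$.

## 3 The Rolling Particle for Pairs

We start with an informal description of the continuous problem behind Theorem 1. Suppose that a fraction $z$ of the items is free. Agents who accept any one of $d$ random items arrive at rate $1/(d(d-1))$, for each $d\ge2$. By (2), they can be served at total rate $h(z)$. If each of them also needs one further random item, the rate drops to

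$$f(z)=z\,h(z).$$

Rare agents of large weight, each wanting one random pair, pay $\lambda z^2$ per unit of time and consume almost nothing.

The particle thus has two options. It can wait, earning at rate $\lambda z^2$. It can also roll according to $z'=-f(z)$, earning at rate

$$R(z)=\lambda z^2+f(z).$$

We fix $\lambda=f(\zeta)/(1-\zeta^2)$, so that $R(\zeta)=\lambda$.

Formally, let $\varphi(z,s)$ solve $\partial_s\varphi=-f(\varphi)$ with $\varphi(z,0)=z$. For $z,T\in[0,1]$, where $T$ is the remaining time, define

$$W(z,T)=\int_0^T\max\{\lambda z^2,\,R(\varphi(z,s))\}\,ds .$$

We write $W_z$ and $W_T$ for its partial derivatives.

**Lemma 1.** *The function $W$ is continuously differentiable on $[0,1]^2$, and $W_z\ge0$. Let $g(z,T)=\lambda z+h(z)(1-W_z(z,T))^+$. Then:*

*(a) $z\,g(z,T)=W_T(z,T)$.*

*(b) $W(1,1)=\gamma(1+\lambda)$.*

*(c) For each $T$, the function $g(\cdot,T)$ is nondecreasing, with values in $[0,1+\lambda]$.*

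*Proof.* The functions $f$ and $R$ are increasing and continuously differentiable, with $R'(0)=0$. Fix $z>0$. Then $\partial_z\varphi=f(\varphi)/f(z)\le1$. Moreover, $R(\varphi(z,s))$ decreases strictly in $s$, from $R(z)$ towards $0$. It therefore equals $\lambda z^2$ at a unique time $\sigma(z)$, which is continuous in $z$. Differentiating under the integral gives

$$W_z=\frac{R(z)-R\big(\varphi(z,\min\{T,\sigma(z)\})\big)}{f(z)}+2\lambda z\,(T-\sigma(z))^+ . \tag{3}$$

This is nonnegative and continuous for $z>0$. The differentiated integrand is at most $\max_{x\le z}R'(x)$, so $W_z\to0$ uniformly as $z\to0$. Since $W_T$ is also continuous, $W$ is continuously differentiable.

(a) If $T\le\sigma(z)$, then (3) gives $f(z)(1-W_z)=R(\varphi(z,T))-\lambda z^2\ge0$. If $T\ge\sigma(z)$, it gives $W_z\ge1$. In both cases $zg=\max\{\lambda z^2,R(\varphi(z,T))\}=W_T$.

(b) Since $R(\zeta)=\lambda$, we have $\varphi(1,\sigma(1))=\zeta$. By (1) and $f(x)\ge x^2$,

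$$\sigma(1)=\int_\zeta^1\frac{dx}{f(x)}=\zeta+\int_\zeta^1\frac{x^2}{f(x)}\,dx\le1 .$$

Using (1) again,

$$W(1,1)=\lambda+\int_\zeta^1\frac{R(x)-\lambda}{f(x)}\,dx=\lambda+(1-\zeta)-\lambda\zeta=\gamma(1+\lambda).$$

(c) The range is immediate from $W_z\ge0$. Put $x=\varphi(z,T)$ and $y=-\ln x$. By (a), $g=\max\{\lambda z,R(x)/z\}$, so it suffices to show that $R(x)/z$ is nondecreasing in $z$. We have

$$z\,\frac{\partial}{\partial z}\ln\frac{R(x)}z=\frac{xR'(x)}{R(x)}\cdot\frac{h(x)}{h(z)}-1,\qquad \frac{xR'(x)}{R(x)}=2-\frac1{\lambda+1+y}\ge\frac{1+2y}{1+y}.$$

If $y\le1$, then $h(x)=(1+y)e^{-y}$ and $h(z)\le1$ show that the product is at least $(1+2y)e^{-y}\ge1$.

If $y\ge1$, the first factor is at least $3/2$. Also $\partial_s\ln h(\varphi)=\varphi\ln\varphi\ge-1/e$ and $T\le1$, so the second factor is at least $e^{-1/e}>2/3$. ∎

Part (c) is what will prevent an algorithm from profiting by treating neighboring levels differently.

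## 4 Upper Bound for Random Order and IID: Proof of Theorem 1

Fix $\delta\in(0,1/3)$ and integers $L,D\ge2$, and let $n$ be large. The items form levels $V_0,\dots,V_L$, where $V_j$ has size $n_j=n^{L+1-j}$. The graph contains all edges between consecutive levels, so it is bipartite.

There are $m=n_0$ IID agents. For each $j\in\{1,\dots,L\}$, an agent has the following mutually exclusive outcomes.

1. For each $d\in\{2,\dots,D\}$, with probability $\frac{n_j}{m\,d(d-1)}$ she is a *regular agent of level $j$*. She draws $d$ *heads* from $V_j$ and one *foot* from $V_{j-1}$. Each edge from her foot to one of her heads has weight $1/n_j$.
2. With probability $\delta n_j/m$ she is a *rare agent of level $j$*. She draws one head from $V_j$ and one foot from $V_{j-1}$. The edge between them has weight $\lambda/(\delta n_j)$.

All draws are independent and uniform, and all other weights are zero. The probabilities above sum to at most $2/(n-1)$. With the remaining probability, the agent has the zero weight function.

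For any two items, the expected number of agents interested in both is at most $D/n$. The instance is therefore $\varepsilon$-diffuse for large $n$. Below, $o(1)$ refers to $n\to\infty$ with the other parameters fixed.

**Lemma 2.** *If $D$ is large enough in terms of $\delta$, then $\mathbb E[\mathrm{OPT}]\ge L(1+\lambda)(1-3\delta)-o(1)$.*

*Proof.* We first ignore the feet and match the regular agents of level $j$ to their heads, using the peeling argument of [10, 4]. Put $N=n_j$. Replace the number of agents with $d$ heads by an independent Poisson variable of the same mean, for each $d$. This changes the expected matching size by $O(\sqrt N)$. Now the numbers of occurrences of the different tuples of heads are independent Poisson variables.

Let $\beta(s)=\sum_{d=2}^D s^{d-1}/(d-1)$. If $|S|=sN$ and $u\notin S$, then $\beta(s)$ is the expected number of agents with one head at $u$ and all other heads in $S$. As $D$ grows, $\beta(s)\to-\ln(1-s)$ uniformly on $[0,1-\delta]$. We may therefore choose $D$ so that

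$$(1-\delta)e^{-\beta(s)}<1-s\qquad\text{for all }s\in[0,1-\delta]. \tag{4}$$

Start with $S_{-1}=\emptyset$ and a fixed set $S_0$ of $\lceil\delta N\rceil$ items. In round $i\ge0$, for each $u\notin S_i$, look for an agent with one head at $u$ whose other heads are all in $S_i$ but not all in $S_{i-1}$. If there is one, match her to $u$. Let $S_{i+1}$ consist of $S_i$ and the items just matched.

The tuples inspected for different pairs $(i,u)$ are distinct, so no agent is used twice. For the same reason, given the earlier rounds, the items outside $S_i$ stay unmatched independently, each with probability $\exp\big(\beta(|S_{i-1}|/N)-\beta(|S_i|/N)\big)$. By induction, $|S_i|/N$ converges in probability to $s_i$, where

$$s_0=\delta,\qquad 1-s_{i+1}=(1-\delta)e^{-\beta(s_i)}.$$

This sequence increases to a fixed point, which exceeds $1-\delta$ by (4). After a constant number of rounds we have thus matched at least $(1-2\delta-o(1))N$ agents in expectation.

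Return to the original instance, and give each item that is the head of a rare agent to one such agent. The expected number of these items lies between $\delta(1-\delta)N$ and $\delta N$, and each displaces at most one regular agent. The selected agents of level $j$ then have expected weight at least $\lambda(1-\delta)+1-3\delta-o(1)$.

Finally, reveal the feet, which are independent of the selection. Discard a selected agent of level $j$ in either of two cases:

- her foot is also the foot of another selected agent of level $j$;
- her assigned head is the foot of a selected agent of level $j+1$.

Each level $j$ has at most $n_j$ selected agents, so each case has probability at most $1/n$. The remaining edges form a matching, and the lemma follows. ∎

*Proof of Theorem 1.* Fix an online algorithm. After $i$ arrivals, let $z_j$ be the free fraction of $V_j$, let $T=1-i/m$, and define

$$\Phi_i=\sum_{j=1}^L W(z_j,T).$$

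Then $\Phi_m=0$, and $\Phi_0=L\gamma(1+\lambda)$ by Lemma 1(b). Let $\omega=o(1)$ bound the change in $W_z$ and $W_T$ when each argument moves by at most $1/n$.

Condition on the history of the first $i$ arrivals, and put $p_j=W_z(z_j,T)\ge0$ and $g_j=g(z_j,T)$. By (2), the next agent is a regular agent of level $j$ with a free edge of positive weight with probability at most $(n_j/m)\,z_{j-1}h(z_j)$. The corresponding probability for a rare agent is $(\delta n_j/m)\,z_{j-1}z_j$.

Serving an agent of level $j$ lowers $W(z_j,T)$ by at least $(p_j-\omega)/n_j$. Using her foot cannot raise the potential, because $W_z\ge0$. By Lemma 1(a), advancing the time then lowers the potential by at least $\sum_j(z_jg_j-\omega)/m$.

Hence the weight gained in this step plus $\Phi_{i+1}-\Phi_i$ has conditional expectation at most

$$\frac1m\sum_{j=1}^L\Big(z_{j-1}\big[h(z_j)(1-p_j)^++\lambda z_j\big]-z_jg_j+3\omega\Big)=\frac1m\sum_{j=1}^L\big((z_{j-1}-z_j)g_j+3\omega\big).$$

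By Lemma 1(c), the function $\Gamma(z)=\int_0^zg(x,T)\,dx$ is convex, with values in $[0,1+\lambda]$. Therefore

$$\sum_{j=1}^L(z_{j-1}-z_j)g_j\le\sum_{j=1}^L\big(\Gamma(z_{j-1})-\Gamma(z_j)\big)\le1+\lambda .$$

Summing over the $m$ steps gives $\mathbb E[\mathrm{ALG}]\le(L\gamma+1)(1+\lambda)+3L\omega$. Together with Lemma 2,

$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}]}\le\frac{\gamma+1/L}{1-3\delta}+o(1).$$

Taking $\delta$ small, $L$ large, and then $n$ large proves the IID bound. The same instances belong to the prophet-secretary model. ∎

## 5 Lower Bound for Diffuse Instances: Proof of Theorem 2

Rounding the weights down to a finite grid loses an arbitrarily small fraction of $\mathbb E[\mathrm{OPT}]$ and preserves diffuseness. We may thus assume that there are finitely many *types* $\theta$, each with a weight function $w_\theta$ and an expected number of arrivals $\mu_\theta>0$.

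Until the last step of the proof, each type $\theta$ arrives according to an independent Poisson process of rate $\mu_\theta$ on $[0,1]$. For a vector $x=(x_{\theta e})$ and an item $u$, write

$$\operatorname{load}_u(x)=\sum_\theta\mu_\theta\sum_{e\ni u}x_{\theta e}.$$

### 5.1 Bounding the Prophet

We begin with unit-demand buyers. The next lemma follows from the identity of [5], as stated in [8, Eq. (3)]. We include a direct proof.

We use the standard fact that the size of a maximum matching, as a function of the set of buyers, is the rank function of a matroid. In particular, it is submodular.

**Lemma 3.** *Suppose that buyers of finitely many types $c$ arrive by independent Poisson processes on $[0,1]$ with rates $\mu_c$, and that type $c$ accepts any one item of a set $N_c\subseteq J$. Let $\nu$ be the size of a maximum matching. For every $z\in(0,1]$,*

$$\mathbb E[\nu]\le(1-h(z))\,|J|+\sum_c\mu_c\big(1-(1-z)^{|N_c|}\big).$$

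*Proof.* We use induction on $|J|$, the case $J=\emptyset$ being trivial. Fix $i\in J$. Let $A$ be the set of buyers who accept $i$, and let $B$ be the set of the others. Let $\operatorname{rk}$ denote the maximum size of a matching into $J\setminus\{i\}$, and put

$$X=|A|+\operatorname{rk}(B)-\operatorname{rk}(A\cup B).$$

We have $\nu\le\operatorname{rk}(A\cup B)+1$ and $\nu\le|A|+\operatorname{rk}(B)$. Thus $\nu\le\operatorname{rk}(A\cup B)+\min\{1,X\}$.

Condition on $B$ and add the buyers of $A$ in order of arrival. Call a type *redundant* when one more buyer of that type would not increase the rank. Then $X$ counts the arrivals of redundant types. Such a buyer lies in the span of the earlier ones, so she does not affect which types are redundant later.

We can generate the arrivals of each type from two independent Poisson processes, using the first until the type becomes redundant and the second afterwards. The first processes determine all the switching times. Given them, $X$ is a Poisson variable. Jensen's inequality and (2) now give

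$$\mathbb P(X\ge1)\le1-\exp(-\mathbb E[X])\le1-h(z)+z\,\mathbb E[X].$$

Consequently,

$$\mathbb E[\nu]\le1-h(z)+(1-z)\,\mathbb E[\operatorname{rk}(A\cup B)]+z\,\mathbb E\big[|A|+\operatorname{rk}(B)\big].$$

Apply the induction hypothesis to both ranks. A type that accepts $k$ items including $i$ receives the coefficient $(1-z)(1-(1-z)^{k-1})+z=1-(1-z)^k$. Every other type has its required coefficient in both ranks. ∎

We now pass to bundles. For $y\in\mathbb R_+^V$ and $e=\{u,v\}$, write $y(e)=y_u+y_v$. Let $H_z\subseteq E$ contain each *edge* independently with probability $z$.

**Lemma 4.** *For all nonnegative weight functions $(w_\theta)$, all $y\in\mathbb R_+^V$ and all $z\in(0,1]$,*

$$\mathbb E[\mathrm{OPT}]\le(1-h(z))\sum_uy_u+\sum_\theta\mu_\theta\,\mathbb E\Big[\max_e\big(w_\theta(e)-y(e)\mathbf 1[e\notin H_z]\big)^+\Big].$$

*Proof.* By continuity and scaling, we may assume that $w$ and $y$ are integral. Replace each item $u$ by $y_u$ copies. Put $d_\theta=\max_e(w_\theta(e)-y(e))^+$. Replace each agent of type $\theta$ by unit-demand *clones* $(\theta,s)$, one for each integer $s$ with $d_\theta<s\le\max_ew_\theta(e)$.

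For an edge $e=\{u,v\}$, at most $y(e)$ integers $s$ satisfy $d_\theta<s\le w_\theta(e)$. For each $\theta$ and $e$, fix an injection from these integers into the copies of $u$ and $v$. Let clone $(\theta,s)$ accept the images of $s$ under these injections. It then accepts at most $k_\theta(s)=|\{e:w_\theta(e)\ge s\}|$ copies.

A feasible allocation yields a matching of clones: an agent who receives $e$ uses the injection of $e$. Hence

$$\mathbb E[\mathrm{OPT}]\le\sum_\theta\mu_\theta d_\theta+\mathbb E[\nu],$$

where $\nu$ is the size of a maximum matching of the clones.

The clones of one agent arrive together. We claim that making their arrivals independent can only increase $\mathbb E[\nu]$. Let whole batches of type $\theta$ arrive at rate $\tau\mu_\theta$, and let each clone $(\theta,s)$ also arrive alone at rate $(1-\tau)\mu_\theta$. The derivative of a Poisson expectation with respect to a rate is the expected gain from one more arrival. So the derivative of $\mathbb E[\nu]$ in $\tau$ is

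$$\sum_\theta\mu_\theta\,\mathbb E\Big[(\text{gain from one batch of type }\theta)-\sum_s(\text{gain from one clone }(\theta,s))\Big].$$

This is nonpositive by submodularity, which proves the claim.

Lemma 3 now gives

$$\mathbb E[\mathrm{OPT}]\le(1-h(z))\sum_uy_u+\sum_\theta\mu_\theta\Big(d_\theta+\sum_{s>d_\theta}\big(1-(1-z)^{k_\theta(s)}\big)\Big).$$

The maximum in the statement is always at least $d_\theta$. It reaches an integer $s>d_\theta$ exactly when $H_z$ contains an edge of weight at least $s$. Its expectation is therefore the expression multiplying $\mu_\theta$ above. ∎

Fix a rule for choosing an optimal allocation. Let $\mu_\theta x_{\theta e}$ be the expected number of agents of type $\theta$ who receive $e$ under this rule. Then

$$\sum_ex_{\theta e}\le1,\qquad\operatorname{load}_u(x)\le1,\qquad\sum_{\theta,e}\mu_\theta w_\theta(e)x_{\theta e}=\mathbb E[\mathrm{OPT}]. \tag{5}$$

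The two inequalities are the constraints of the fluid relaxation. The next lemma adds that a heavily used item must draw much of its load from agents with room to spare. Define the polymatroid

$$P_z=\Big\{a\in\mathbb R_+^E:\ \sum_{e\in S}a_e\le1-(1-z)^{|S|}\ \text{ for all }S\subseteq E\Big\}.$$

**Lemma 5.** *For every $z\in(0,1]$ there is a vector $a(z)$ such that $zx\le a(z)\le x$, each $a_\theta(z)$ lies in $P_z$, and $\operatorname{load}_u(x-a(z))\le1-h(z)$ for every item $u$.*

*Proof.* Let $Q$ be the set of all $x'\ge0$ for which such a vector $a$ exists. It is a polytope. It is also down-closed, since each pair $(x'_{\theta e},a_{\theta e})$ may be scaled down. To prove $x\in Q$, it therefore suffices to show that for all weights $w'\ge0$,

$$\max_{x'\in Q}\sum_{\theta,e}\mu_\theta w'_\theta(e)x'_{\theta e}\ge\sum_{\theta,e}\mu_\theta w'_\theta(e)x_{\theta e}. \tag{6}$$

Dualize the load constraints. By linear programming duality, there is a $y\ge0$ for which the left side of (6) equals

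$$(1-h(z))\sum_uy_u+\sum_\theta\mu_\theta\max_{\substack{a\in P_z\\ zx'\le a\le x'}}\ \sum_e\big(w'_\theta(e)x'_e-y(e)(x'_e-a_e)\big).$$

Fix $\theta$. Let $e^*$ maximize $w'_\theta(e)-y(e)\mathbf 1[e\notin H_z]$, with ties broken in a fixed order. Choose no edge if this maximum is not positive. Set

$$x'_e=\mathbb P(e^*=e),\qquad a_e=\mathbb P(e^*=e,\ e\in H_z).$$

Then $a\in P_z$ and $a\le x'$. Adding $e$ to $H_z$ can only help $e$ to be chosen, so $a\ge zx'$.

With these choices, the dual expression is at least the right side of Lemma 4 for the weights $w'$. It is thus at least the expected optimum under $w'$. This optimum is at least the right side of (6), because the allocations that define $x$ are feasible. ∎

### 5.2 Rounding a Plan

Lemma 5 concerns independently available edges, while an algorithm sees available items. The following inequality, which also follows from the Kruskal–Katona theorem, shows that the difference costs a factor of at most $z$. Equality holds for stars, which are the agents of Section 4.

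**Lemma 6.** *Mark each node of a simple graph with $k$ edges independently with probability $z$. With probability at least $z(1-(1-z)^k)$, some edge has both ends marked.*

*Proof.* Put $q=1-z$. We show by induction on $k$ that the failure probability is at most $q+zq^k$. This is clear for $k=0$. Otherwise, condition on the mark of a node of degree $d\ge1$. The failure probability is at most

$$q\,(q+zq^{k-d})+zq^d=q+zq^k-z(q-q^d)(1-q^{k-d})\le q+zq^k.\qquad∎$$

A *plan* consists of a measurable function $z\colon[0,1]\to[0.4,1]$ and measurable vectors $b(t)=(b_{\theta e}(t))$ such that, for all $t$, $\theta$ and $u$:

- **(P1)** $b_\theta(t)\in z(t)P_{z(t)}$, and $b_{\theta e}(t)=0$ whenever $w_\theta(e)=0$;
- **(P2)** $\operatorname{load}_u(b(t))\le1$;
- **(P3)** $\int_0^t\operatorname{load}_u(b(s))\,ds\le1-z(t)$.

Whenever we choose a solution of a finite linear system depending on $t$ or $z$, we take the lexicographically smallest one. This makes the choice measurable.

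**Lemma 7.** *For every $\delta\in(0,1/4)$ there is an $\varepsilon>0$ with the following property. For every $\varepsilon$-diffuse instance and every plan, some online algorithm for Poisson arrivals satisfies*

$$\mathbb E[\mathrm{ALG}]\ge(1-4\delta)\sum_{\theta,e}\mu_\theta w_\theta(e)\int_0^1b_{\theta e}(t)\,dt .$$

*Proof.* **Short lists.** Fix $t$ and write $z=z(t)$. A *list* is a sequence of distinct edges $e_1,\dots,e_k$, in which $e_i$ has *target* $z^2(1-z)^{i-1}$. Any $j$ targets sum to at most $z(1-(1-z)^j)$.

Suppose that the items are marked independently with probability $z$. By Lemma 6 and the max-flow min-cut theorem, each list has a randomized rule that picks at most one edge with both ends marked, and picks each edge with exactly its target probability.

By Edmonds' description of the vertices of a polymatroid [6], the vertices of $zP_z$ are the target vectors of lists. Hence $b_\theta(t)$ is the expected target vector of a random list of edges that have positive weight for $\theta$.

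We shorten this list as follows. Call a position $i$ *early* if $(1-z)^{i-1}\ge\delta$. Since $z\ge0.4$, there are at most $K=K(\delta)$ early positions.

- With probability $1-3\delta$, keep just the early positions.
- For each other position $i$, with probability $(1-3\delta)(1-z)^{i-1}$, use the one-edge list $(e_i)$. These probabilities sum to at most $\delta/z\le3\delta$.
- Otherwise, use the empty list.

The new list has at most $K$ edges and expected target vector $(1-3\delta)b_\theta(t)$. Each of its targets is at least $\delta z^2\ge\delta/7$.

Let $\mu_\ell(t)$ be the total arrival rate of agents who draw list $\ell$ at time $t$. By (P2), the lists touching a given item have total rate at most $7/\delta$. By diffuseness, the lists touching two given items have total rate at most $\varepsilon$.

**The algorithm.** Define

$$z_u(t)=1-(1-3\delta)\int_0^t\operatorname{load}_u(b(s))\,ds .$$

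By (P3), $z_u(t)\ge z(t)$. When an agent arrives at time $t$, draw her short list. Mark each free item $u$ independently with probability $z(t)/z_u(t)$, and assign the edge, if any, picked by the rule of the list.

Let $F_t$ be the set of free items. Let $\tilde F_t$ contain each item $u$ independently with probability $z_u(t)$. If the free set were $\tilde F_t$, every target would be met exactly. We show that $F_t$ and $\tilde F_t$ are close on sets of bounded size, by a standard propagation-of-chaos argument.

**Near independence.** For $B\subseteq V$, put $z_B(t)=\prod_{u\in B}z_u(t)$. Let $\Delta_k^\varepsilon(t)$ be the supremum of $|\mathbb P(B\subseteq F_s)-z_B(s)|$ over all $\varepsilon$-diffuse instances, all plans, all $|B|\le k$ and all $s\le t$.

Fix $B$ with $|B|\le k$. Let $q_{\ell,s}(F)$ be the probability that list $\ell$ picks an edge meeting $B$ at time $s$, when the free set is $F$. Then

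$$\mathbb P(B\subseteq F_t)=1-\int_0^t\sum_\ell\mu_\ell(s)\,\mathbb E\big[\mathbf 1[B\subseteq F_s]\,q_{\ell,s}(F_s)\big]\,ds. \tag{7}$$

Only lists touching $B$ contribute. The function $q_{\ell,s}$ has values in $[0,1]$ and depends on at most $2K$ items. By Möbius inversion, it equals $\sum_Ac_A\mathbf 1[A\subseteq F]$, where $A$ ranges over subsets of these items and $\sum_A|c_A|\le9^K$. Replacing $F_s$ by $\tilde F_s$ thus changes each expectation in (7) by at most $9^K\Delta^\varepsilon_{k+2K}(s)$.

Let $\pi_{\ell,s}(u)$ be the sum of the targets of the edges of $\ell$ that contain $u$. If $\ell$ touches at most one item of $B$, independence gives

$$\mathbb E\big[\mathbf 1[B\subseteq\tilde F_s]\,q_{\ell,s}(\tilde F_s)\big]=\sum_{u\in B}\pi_{\ell,s}(u)\,z_{B\setminus\{u\}}(s). \tag{8}$$

The other lists have total rate at most $\binom k2\varepsilon$, and for them both sides of (8) lie in $[0,2]$.

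Since $\sum_\ell\mu_\ell(s)\pi_{\ell,s}(u)=-z_u'(s)$, the right sides of (8), weighted by $\mu_\ell(s)$, sum to $-z_B'(s)$. With $C=7\cdot9^K/\delta$, we conclude that

$$\Delta_k^\varepsilon(t)\le k^2\varepsilon+Ck\int_0^t\Delta^\varepsilon_{k+2K}(s)\,ds .$$

As $\varepsilon\downarrow0$, the functions $\Delta_k^\varepsilon$ decrease to limits $\Delta_k\le1$. These limits satisfy the same inequality with $\varepsilon=0$. Suppose that all of them vanish on $[0,t_0]$, as they do for $t_0=0$. Iterating the inequality $j$ times gives

$$\Delta_k(t)\le\binom{k+j-1}{j}\big(2KC(t-t_0)\big)^j .$$

For $t_0\le t\le t_0+1/(4KC)$, this tends to zero as $j\to\infty$. After finitely many such steps, every $\Delta_k$ vanishes on $[0,1]$.

Choose $\varepsilon$ with $9^K\Delta^\varepsilon_{2K}(1)\le\delta^2/7$. By the same Möbius expansion, every target is met up to an additive error of $\delta^2/7$. This is at most a $\delta$ fraction of the target. The lemma follows from $(1-\delta)(1-3\delta)\ge1-4\delta$. ∎

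### 5.3 The Schedule

*Proof of Theorem 2.* For $\alpha$ close to $0.55$, we build a plan with $\int_0^1b(t)\,dt=\alpha x$. Put $z_0=1-\alpha$, and define $z_1$ by $1-\ln z_1=\exp(-\alpha)(1-\ln z_0)$. Then $0.4<z_0<z_1<1$ and

$$\int_{z_0}^{z_1}\frac{dz}{h(z)}=\alpha .$$

With $a(z)$ from Lemma 5, define a vector $r$ and a number $\kappa$ by

$$r=\int_{z_0}^{z_1}\frac{x-a(z)}{h(z)}\,dz,\qquad\kappa=\int_{z_0}^{z_1}\frac{1-z}{h(z)}\,dz .$$

Lemma 5 gives $0\le r\le\kappa x$ and

$$\operatorname{load}_u(r)\le\int_{z_0}^{z_1}\frac{1-h(z)}{h(z)}\,dz=\alpha-(z_1-z_0)=1-z_1 .$$

**First phase.** Let $z$ fall from $1$ to $z_1$ according to $z'=-z^2(1-z_1)/\kappa$, and set $b=z^2r/\kappa$. This phase lasts $\kappa/z_1$, and $b$ integrates to $r$ over it. Since $b\le z^2x$, properties (P1) and (P2) follow from (5). Property (P3) holds because $\operatorname{load}_u(b)\le-z'$.

**Second phase.** Let $z$ fall from $z_1$ to $z_0$ according to $z'=-zh(z)$, as the particle of Section 3 does, and set $b=z\,a(z)$. Properties (P1) and (P2) follow from Lemma 5 and (5). Over this phase $b$ integrates to $\int_{z_0}^{z_1}a(z)/h(z)\,dz=\alpha x-r$, so the two phases together give $\alpha x$.

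When the curve reaches the value $z$, the integral of $b$ since time zero equals

$$\alpha x-\int_{z_0}^{z}\frac{a(s)}{h(s)}\,ds=x\int_z^{z_1}\frac{ds}{h(s)}+\int_{z_0}^z\frac{x-a(s)}{h(s)}\,ds .$$

By (5) and Lemma 5, its load at any item is at most $\alpha-(z-z_0)=1-z$. This is (P3).

**Duration.** Put $y_i=-\ln z_i$. The two phases together last

$$\tau(\alpha)=\frac{\kappa}{z_1}+I_+(y_0)-I_+(y_1),\qquad\text{where }\kappa=\alpha-I_-(y_0)+I_-(y_1).$$

For $\alpha=0.55$, the series in Section 2 gives

$$z_1\approx0.96305,\qquad\kappa\approx0.16621,\qquad I_+(y_0)-I_+(y_1)\approx0.82676 .$$

Thus $\tau(0.55)<0.1663/0.963+0.8268<0.9995$. By continuity, we can fix $\alpha>0.55$ with $\tau(\alpha)<1$. Setting $b=0$ and $z=z_0$ for the remaining time completes the plan. For Poisson arrivals, Lemma 7 and (5) now give a competitiveness of $(1-4\delta)\alpha$.

**A fixed number of agents.** We use the comparison in [8, Corollary 1.5]. Let $A_k$ and $B_k$ be the optimal expected online and offline weights with exactly $k$ IID agents. Both are nondecreasing in $k$.

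Restricting an optimal allocation to a random subset of the agents shows that $B_k\ge\min\{1,k/m\}B_m$. For $k>m$, place the $m$ real agents at uniformly random positions among $k$ and simulate the others. This shows that $A_k\le\max\{1,k/m\}A_m$.

Let $N$ be Poisson with mean $m$, so that $\mathbb E[(N-m)^+]=\mathbb E[(m-N)^+]\le\sqrt m/2$. An algorithm for Poisson arrivals earns at most $\mathbb E[A_N]$, because revealing $N$ can only help it. Since $m\ge1/\varepsilon$,

$$\big(1+\tfrac{\sqrt\varepsilon}2\big)A_m\ge\mathbb E[A_N]\ge(1-4\delta)\,\alpha\,\mathbb E[B_N]\ge(1-4\delta)\,\alpha\,\big(1-\tfrac{\sqrt\varepsilon}2\big)B_m .$$

Choose $\delta$, and then $\varepsilon$, small enough. The resulting ratio is a constant strictly above $0.55$, which also absorbs the initial rounding of the weights. ∎

## References

[1] F. Chierichetti, M. Giacchini, A. Panconesi and A. Vattani. A new impossibility result for online bipartite matching problems. 2025.

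[2] J. Correa, A. Cristi, A. Fielbaum, T. Pollner and S. M. Weinberg. Optimal item pricing in online combinatorial auctions. *IPCO*, 2022.

[3] J. Correa, R. Saona and B. Ziliotto. Prophet secretary through blind strategies. *Mathematical Programming*, 2021.

[4] R. W. R. Darling and J. R. Norris. Structure of large random hypergraphs. *Annals of Applied Probability*, 2005.

[5] P. Dütting, M. Feldman and M. Molina. Optimal online stochastic matching. arXiv:2610.19866, 2026.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[7] S. Ehsani, M. Hajiaghayi, T. Kesselheim and S. Singla. Prophet secretary for combinatorial auctions and matroids. *SODA*, 2018.

[8] M. Feldman and M. Molina. Online weighted stochastic matching: nearly tight bounds and separations. arXiv:2612.37654, 2026.

[9] Z. Huang, X. Shu and S. Yan. The power of multiple choices in online stochastic matching. *STOC*, 2022.

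[10] M. Luby. LT codes. *FOCS*, 2002.

[11] W. Ma, C. MacRury and P. Nuti. Online matching and contention resolution for edge arrivals with vanishing probabilities. arXiv:2406.14506, 2024.

[12] W. Ma, C. MacRury and J. Zhang. Online contention resolution schemes for network revenue management and combinatorial auctions. *ITCS*, 2026. arXiv:2403.05378.

[13] C. MacRury, W. Ma and N. Grammel. On (random-order) online contention resolution schemes for the matching polytope of (bipartite) graphs. *SODA*, 2023. arXiv:2209.07520.

[14] J. Marinkovic, J. Soto and V. Verdugo. Online combinatorial assignment in independence systems. *IPCO*, 2024.

[15] A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

[16] J. Soto and V. Verdugo. Prophet upper bounds for online matching and auctions. arXiv preprint, October 2024.
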